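# Mesh refinement destroys mean-square dimension reduction for the lognormal Helmholtz problem, but not the information gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-informed surrogates for Bayesian optimal experimental design (OED) are built from second moments of a discretized parameter-to-observable map and its Jacobian, and are certified by their mean-square error. We ask whether these quantities stay bounded under mesh refinement for a standard test case, the Helmholtz equation in a lognormal medium. They do not, for any wavenumber or prior variance. With mesh size $h$ and $n$ parameters, a fixed fraction of the $n$ active subspace eigenvalues exceed $e^{c/h}$. Every surrogate that reads fewer than this fraction of the parameter directions has $L^p$ error at least $e^{c_p/h}$ for each $p>1$. For impedance boundary conditions the fraction can be any number below one, and the order $1/h$ of the exponent is sharp for linear elements. The cause is trapping by the stop band of the finite element space. For impedance conditions we also prove that the picture reverses for $p<1$. Low-dimensional surrogates then converge at an algebraic, mesh-independent rate, and so does their expected information gain (EIG).

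## 1 Introduction

Choosing sensors by their EIG requires many evaluations of a parameter-to-observable map $F$, and each evaluation is a solve of a partial differential equation. A common remedy is a surrogate $\tilde F$ that depends on only a few directions in parameter space. Wu, O'Leary-Roseberry, Chen and Ghattas [1] use the derivative-informed projected neural network (DIPNet) of [2]. Its inputs are reduced by the active subspace (AS) operator $\mathbb E[\nabla F^T\nabla F]$, and its outputs by the proper orthogonal decomposition (POD) operator $\mathbb E[FF^T]$. They bound the error of a double-loop Monte Carlo (DLMC) estimate of the EIG by a multiple of $\varepsilon$, provided that

$$
\mathbb E|F|^2<\infty,\qquad \mathbb E|\tilde F|^2<\infty,\qquad \mathbb E|F-\tilde F|^2\le\varepsilon^2. \tag{1}
$$

In (1), $F$ is the *discretized* map. The approach is meant to be independent of the discretization, so one would like (1) to hold uniformly in the mesh, with small $\varepsilon$ and a bounded number of input directions. We ask whether this is true for the first example of [1], the equation $-\Delta u-k^2e^{2m}u=f$ with a Gaussian field $m$.

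Several lines of work bear on this question: (1) error bounds for active subspaces [3], for the EIG of surrogates [4], and for dimension reduction in OED [5], all of which use moments of order at least two; (2) convergence of finite elements in every moment for lognormal diffusion [6]; (3) moment bounds for random Helmholtz problems that are almost surely nontrapping [7]; (4) polynomial resolvent bounds under trapping, outside a small set of frequencies [8]; and (5) special meshes on which the discrete Helmholtz problem is singular at particular wavenumbers [9, 10]. None of them decides whether the discrete lognormal Helmholtz map has mesh-uniform moments.

Here we show that it does not, and we locate the exponent at which dimension reduction fails.

- For $p>1$, no surrogate with fewer than $\kappa n$ linear inputs has $L^p$ error below $e^{c_p/h}$, whatever its basis, depth or training data. At least $\lfloor\kappa n\rfloor$ AS eigenvalues are exponentially large (Theorem 1). This holds on all quasi-uniform meshes, for every polynomial degree, and with perfectly matched layers (PML). The order $1/h$ of the exponent cannot be improved in general (Theorem 6).
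- For $p<1$ and impedance conditions, $r$ inputs give an error that decays algebraically in $r$, uniformly in $h$ and with no nontrapping assumption (Theorem 7).
- In the same setting the EIG is bounded and is approximated at a mesh-independent rate, although the means of both DLMC estimators of [1] diverge (Theorem 8).

The mechanism is numerical. A finite element space cannot propagate waves above a cutoff frequency [11]. In one dimension, for instance, linear elements turn $u''+Wu=0$ into a recurrence whose solutions grow or decay exponentially once $Wh^2>12$. A ring in which $m$ is a large multiple of $\log(1/h)$ therefore acts as a mirror with leakage $e^{-c/h}$. The prior produces such a ring with probability at least $e^{-C\log^2h}$, which is far larger than the leakage. A similar competition makes Euler's method for stochastic differential equations diverge in mean square [12]. The main work here is to show that the enclosed cavity has resonances that reach the sensor and respond to any prescribed direction supported inside it, with no information about their spacing. The positive results adapt the fractional moment method for random Schrödinger operators [13, 14].

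Section 2 fixes the problem. Section 3 treats $p>1$, Section 4 treats $p<1$ and the EIG, and Section 5 discusses the scope of the results.

## 2 Problem setup

### 2.1 Helmholtz problem

Let $\Omega=(0,3)^2$ carry a shape-regular, quasi-uniform family of conforming triangulations with maximal diameter $h$. Let $\mathcal M_h$ be the space of real continuous piecewise linear functions, of dimension $n\asymp h^{-2}$. Let $\mathcal V_h$ be the complex Lagrange space of a fixed degree $q\ge1$. The source $x_0$ and the candidate sensors $x_1,\dots,x_d$ are distinct points of an open rectangle $\Omega_0\Subset\Omega$.

Given $k>0$ and $m\in\mathcal M_h$, the wave field $u\in\mathcal V_h$ solves

$$
a_m(u,v):=\int_\Omega\nabla u\cdot\nabla v+b(u,v)-k^2\int_\Omega\rho\,e^{2m}uv=v(x_0)\qquad\text{for all }v\in\mathcal V_h. \tag{2}
$$

All forms are bilinear. The form $b$ and the function $\rho$ describe the absorbing boundary and satisfy the following assumption.

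**(A)** We have $|b(u,v)|\le C\|u\|_{H^1(\Omega\setminus\bar\Omega_0)}\|v\|_{H^1(\Omega\setminus\bar\Omega_0)}$. The function $\rho$ is bounded, equals $1$ on $\Omega_0$, and satisfies $\operatorname{Re}(e^{-i\theta_0}\rho)\ge c>0$ for some real $\theta_0$.

This covers a Cartesian PML into which the medium extends, with bounded stretchings $s_j=1+i\sigma_j$, $\sigma_j\ge0$, and $\rho=s_1s_2$. It also covers the impedance condition, for which $\Omega_0$ may be enlarged at will:

**(I)** We have $\rho=1$ and $b(u,v)=-ik\int_\Gamma uv$, where $\Gamma$ is a union of sides of $\Omega$ that includes the bottom side.

The determinant of (2) is an entire function of $m$. For constant $m$ it is a polynomial in $e^{2m}$ whose leading coefficient is nonzero by (A). Hence the map

$$
F_h(m)=(u(x_1),\dots,u(x_d))\in\mathbb C^d\cong\mathbb R^{2d}
$$

is defined for almost every $m$.

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$. Constants $c,C>0$ may change between occurrences and depend on the fixed data, but never on $h$, which is taken sufficiently small. We use standard inverse inequalities freely, in particular $\|v\|_\infty+\|v\|_{H^1}\le Ch^{-1}\|v\|$ on $\mathcal V_h$.

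### 2.2 Finite-dimensional approximation of the prior

Let $\mathcal A=\delta-\gamma\Delta$ with Neumann conditions and $\gamma,\delta>0$, and let $T=\mathcal A^{-1}$. Its Galerkin approximation $T_h$, in either finite element space, satisfies

$$
\|Tf-T_hf\|\le Ch^2\|f\|,\qquad \|Tf-T_hf\|_\infty\le Ch\|f\|,\qquad \|T_hf\|_{W^{1,4}}\le C\|f\|. \tag{3}
$$

The first bound is the usual consequence of $H^2$ regularity. The other two follow by comparing $T_hf$ with the interpolant of $Tf$ and using inverse inequalities.

Let $\mathcal A_h$ be the Galerkin operator on $\mathcal M_h$. The prior is the law of $m=\mathcal A_h^{-1}\zeta$, where $\zeta$ is standard Gaussian in $(\mathcal M_h,\|\cdot\|)$. Its covariance matrix is $\mathbf A^{-1}\mathbf M\mathbf A^{-1}$, as in [1], and its Cameron–Martin norm is $\|w\|_{\rm pr}=\|\mathcal A_hw\|$.

A linear functional $\ell(m)$ has variance $\sup_{\|f\|\le1}\ell(T_hf)^2$. By (3) and the embedding $W^{1,4}\subset C^{1/2}$, we get $\mathbb E\,m(x)^2\le C$ and $\mathbb E|m(x)-m(y)|^2\le C|x-y|$. Dudley's entropy bound and Gaussian concentration then give

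$$
\mathbb E\,e^{s\|m\|_\infty}\le C_s\qquad\text{for every }s>0. \tag{4}
$$

### 2.3 Projected surrogates

A *ridge surrogate of breadth $r\ge0$* is a map $\tilde F(m)=f(\Pi m)$, where $\Pi:\mathcal M_h\to\mathbb R^r$ is linear and $f$ is Borel measurable. Every DIPNet with $r$ input basis vectors has this form. The AS eigenvalues are

$$
\lambda_i^{AS}=\sup_{\dim X=i}\ \inf_{w\in X,\ \|w\|_{\rm pr}=1}\mathbb E|\nabla F_h(m)w|^2 . \tag{5}
$$

By the Courant–Fischer theorem, they are the generalized eigenvalues used in [1] whenever the AS operator is finite. The leading POD eigenvalue is $\lambda_1^{POD}=\sup_{|e|=1}\mathbb E(e\cdot F_h)^2$. We allow the value $+\infty$ in both definitions.

### 2.4 Expected information gain

A design is a nonempty set $S$ of sensors. For a map $F$ the data are $y=F_S(m)+\boldsymbol\varepsilon$, where the noise has a fixed nondegenerate centered Gaussian density $\varphi$. If $\pi$ is the density of $y$ and $H$ denotes differential entropy, the EIG is $\Psi_S(F)=H(\pi)-H(\varphi)$.

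The DLMC estimator with inner model $G$ is

$$
\hat\Psi_S(G)=\frac1{n_{\rm out}}\sum_{i=1}^{n_{\rm out}}\log\frac{\varphi(\boldsymbol\varepsilon_i)}{n_{\rm in}^{-1}\sum_{j=1}^{n_{\rm in}}\varphi\big(F_{h,S}(m_i)+\boldsymbol\varepsilon_i-G_S(m_{ij})\big)}, \tag{6}
$$

with all samples independent. The estimators $\Psi^{dl}$ and $\Psi^{nn}$ of [1] correspond to $G=F_h$ and $G=\tilde F$.

## 3 Error analysis for moments above one

### 3.1 Divergence under mesh refinement

**Theorem 1.** *Assume (A). There are $\kappa,c,C,h_0>0$ such that the following holds for $h\le h_0$. Every ridge surrogate of breadth $r<\kappa n$ satisfies*

$$
\mathbb P\big(|F_h-\tilde F|>t\big)\ge\frac{e^{-C\log^2h}}{t}\qquad\text{for }1\le t\le e^{c/h}, \tag{7}
$$

*and therefore, for every $p>1$,*

$$
\mathbb E|F_h-\tilde F|^p\ge\exp\Big(\frac{c(p-1)}h-C\log^2h\Big). \tag{8}
$$

*Moreover, $\lambda_1^{POD}\ge e^{c/h}$, and $\lambda_i^{AS}\ge e^{c/h}$ for all $i\le\kappa n$. In case (I), any $\kappa<1$ is admissible, with $c,C,h_0$ depending on $\kappa$.*

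The theorem follows from a statement about a single ignored direction.

**Proposition 2.** *Assume (A), and let $B\subset\Omega_0\setminus\{x_0,x_1\}$ be compact. Let $w\in\mathcal M_h$ be nonzero and supported in $B$. Let $\tilde F$ be a Borel map with $\tilde F(m+sw)=\tilde F(m)$ for all $m$ and all real $s$. Then (7) holds for the first component of $F_h-\tilde F$, with $c,C,h_0$ independent of $w$ and $\tilde F$.*

*Proof of Theorem 1.* Let $X_B$ be the space of functions in $\mathcal M_h$ supported in $B$. If $B$ is a closed disc, then $\dim X_B\ge\kappa n$ for some $\kappa>0$. In case (I), we may take for $B$ all points at distance at least $\epsilon$ from $\partial\Omega\cup\{x_0,x_1\}$. Then $\dim X_B\ge(1-C\epsilon-Ch)n$, so any $\kappa<1$ is allowed.

If $r<\kappa n$, the kernel of $\Pi$ contains a nonzero $w\in X_B$, and Proposition 2 gives (7). Taking $t=e^{c/h}$ gives (8). Taking $\tilde F=0$ and $p=2$ gives the POD bound, after decreasing $c$.

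Now let $w\in X_B$ satisfy $\|w\|_{\rm pr}=1$ and $\mathbb E|\nabla F_hw|^2<\infty$. Write $m=m'+sw$, where $s$ is standard normal and independent of $m'$. For almost every $m'$, the function $s\mapsto F_h(m'+sw)$ is meromorphic with a locally square integrable derivative. It therefore has no real poles.

Let $\tilde F$ be its average over $s$. The one-dimensional Gaussian Poincaré inequality and Proposition 2 give

$$
\mathbb E|\nabla F_hw|^2\ge\mathbb E|F_h-\tilde F|^2\ge e^{c/h}.
$$

The AS bound now follows from (5). ∎

Sections 3.2–3.4 prove Proposition 2.

### 3.2 A numerical barrier

Choose open sets $U_0\Subset U\Subset U_1\Subset\Omega_0$, with $U$ smooth and convex and $B\cup\{x_0,x_1\}\subset U_0$. Choose a smooth function $\psi:\bar\Omega\to[-3,13]$ such that

$$
\psi=-3\text{ on }U_0,\qquad \psi<0\text{ on }U,\qquad \psi>0\text{ off }\bar U,\qquad \psi=13\text{ off }U_1.
$$

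Put $\psi_h=T_h\mathcal A\psi\in\mathcal M_h$. Then $\|\psi_h\|_{\rm pr}\le\|\mathcal A\psi\|$, and $\|\psi_h-\psi\|_\infty\le Ch$ by (3). Normalize $w$ by $\|w\|=h^2$, so that $\|w\|_{\rm pr}\le C$ and $\|w\|_\infty\le Ch$.

By (4), there is a constant $M$ for which the event

$$
\mathcal G=\big\{\|m\|_\infty\le M,\ \ |\langle m,v\rangle_{\rm pr}|\le M\text{ for }v\in\{1,\psi_h,w\}\big\}
$$

has probability at least $1/2$. We fix $m\in\mathcal G$. All estimates below are uniform in $m$ and $w$.

For $j\in\{-1,0,1\}$ and $z>0$, define the shifts

$$
v_{j,z}=jw+\tfrac12\log(1/h)\,\psi_h+\tfrac12\log z .
$$

The shifted medium is

$$
k^2e^{2(m+v_{j,z})}=zW_j,\qquad W_j:=k^2e^{2m+2jw}h^{-\psi_h},\qquad ch^{-\psi}\le W_j\le Ch^{-\psi}. \tag{9}
$$

Let $\Sigma$ be the union of the closed triangles that meet $\bar\Omega\setminus\Omega_0$. The next lemma says that almost nothing reaches $\Sigma$. Its proof follows the classical decay argument for the $L^2$ projection [15].

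**Lemma 3.** *There is $c_1>0$ with the following property. If $z\ge h^{10}$, $\alpha\in\mathbb C$, and $u\in\mathcal V_h$ satisfies $a_{m+v_{j,z}}(u,v)=\alpha v(x_0)$ for all $v\in\mathcal V_h$, then $\|u\|_{L^2(\Sigma)}\le e^{-c_1/h}\|u\|$.*

*Proof.* Let $\Sigma_0$ be the union of the triangles that miss $\bar U_1$. Let $\Sigma_{l+1}$ be the union of those triangles of $\Sigma_l$ that touch only triangles of $\Sigma_l$. By induction, a triangle at distance greater than $lh$ from $\bar U_1$ belongs to $\Sigma_l$. Hence $\Sigma\subset\Sigma_{l_*}$ for some $l_*\ge c/h$.

Put $E_l=\|u\|^2_{L^2(\Sigma_l)}$ and $\Lambda=zh^{-13}\ge h^{-3}$. By (9), $c\Lambda\le zW_j\le C\Lambda$ on $\Sigma_0$.

For $l<l_*$, let $v$ agree with $\bar u$ at the nodes in $\Sigma_{l+1}$ and vanish at all other nodes. Then $v=\bar u$ on $\Sigma_{l+1}$, the support of $v$ lies in $\Sigma_l$, and $v(x_0)=0$. Also $\|v\|_{L^2(K)}\le C\|u\|_{L^2(K)}$ on each triangle $K$. Testing with $v$, and using (A) and inverse inequalities, gives

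$$
c\Lambda E_{l+1}\le\Big|\int_{\Sigma_{l+1}}\rho\,zW_j|u|^2\Big|\le C\Lambda(E_l-E_{l+1})+Ch^{-2}E_l .
$$

Thus $E_{l+1}\le C'(E_l-E_{l+1})+ChE_l$ for a constant $C'$. For small $h$ this yields $E_{l+1}\le\frac{C'+1/2}{C'+1}E_l$. Iterating $l_*$ times proves the lemma. ∎

### 3.3 The closed cavity

Lemma 3 will let us replace the absorbing boundary by a lossless one. Let

$$
a^0(u,v)=\int_\Omega\nabla u\cdot\nabla v+\int_{\partial\Omega}uv ,
$$

which is coercive on real $H^1(\Omega)$. Put $g_j(z)=u^0(x_1)$, where $u^0\in\mathcal V_h$ solves

$$
a^0(u^0,v)-z\int_\Omega W_ju^0v=v(x_0)\qquad\text{for all }v\in\mathcal V_h. \tag{10}
$$

We study the second difference $Q=g_1-2g_0+g_{-1}$, because the corresponding second difference of $\tilde F$ vanishes. We first evaluate $Q$ at the unphysical point $z=-1$, where the problem is coercive.

**Lemma 4.** $|Q(-1)|\ge ch^7$.

*Proof.* Let $\mathcal S_j:L^2(\Omega)\to\mathcal V_h$ be the solution operator of the form $a^0(u,v)+\int W_juv$. Its $L^2$ operator norm is at most $C$. For $x\in\{x_0,x_1\}$, let $G_x$ be the solution with $j=0$ and right side $v(x)$. We claim that

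$$
c\le G_x\le C\qquad\text{on }B. \tag{11}
$$

Assume (11) for now. The functions $Z_j=W_j-W_0$ are supported in $B$ and satisfy $|Z_j|\le Ch^3|w|$. Moreover,

$$
Z_1+Z_{-1}=2W_0(\cosh2w-1)\ge ch^3w^2 .
$$

Applying the resolvent identity twice gives

$$
g_j(-1)-g_0(-1)=-\int Z_jG_{x_0}G_{x_1}+\int Z_jG_{x_1}\,\mathcal S_j(Z_jG_{x_0}).
$$

Summing over $j=\pm1$ yields $Q(-1)\le(-ch^3+Ch^6)\|w\|^2$. This proves the lemma, since $\|w\|^2=h^4$.

To prove (11) we use the interior estimate of Schatz and Wahlbin [16, Theorem 5.1]. Call $v_h\in\mathcal V_h$ discrete harmonic in $D$ if $\int\nabla v_h\cdot\nabla\chi=0$ for all $\chi\in\mathcal V_h$ supported in $D$. Let $D_0\Subset D_1\Subset D\Subset\Omega$ be discs. If $v$ is harmonic and $v_h$ is discrete harmonic in $D$, then for small $h$

$$
\|v-v_h\|_{L^\infty(D_0)}\le C\log(1/h)\inf_{\chi\in\mathcal V_h}\|v-\chi\|_{L^\infty(D_1)}+C\|v-v_h\|_{H^{-1}(D_1)}. \tag{12}
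$$

Since $L^2$ embeds compactly in $H^{-1}$, weak convergence of $v_h$ to $v$ in $L^2(D)$ therefore implies locally uniform convergence.

Take any sequence of meshes with $h\to0$, and any parameters with $\|m\|_\infty\le M$. It suffices to show that $G_x$ converges uniformly on $B$ to the Dirichlet Green's function $G_x^U$ of $-\Delta$ on $U$. Indeed, $G_x^U$ is continuous and positive on $B$.

Let $\mathcal S'$ and $G_x'$ be defined with $W'=W_0\mathbf 1_{\Omega\setminus U_0}$ in place of $W_0$. Since $\|G_x\|\le Ch^{-1}$,

$$
\|G_x'-G_x\|_\infty=\|\mathcal S'(W_0\mathbf 1_{U_0}G_x)\|_\infty\le Ch^{-1}h^3h^{-1}\to0 .
$$

For real $f\in L^2(\Omega)$, the functions $v_h=\mathcal S'f$ are bounded in $H^1$, and $\int W'v_h^2$ is bounded. By (9), $W'\to\infty$ locally uniformly off $\bar U$. Every weak limit $v$ therefore vanishes there and lies in $H_0^1(U)$. Also $W'\to0$ locally uniformly in $U$, so testing with interpolants of functions in $C_c^\infty(U)$ gives $-\Delta v=f$ in $U$. This determines $v$, and hence $v_h\to v$ in $L^2(\Omega)$.

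Now let $f$ be supported in a disc $D\Subset U_0\setminus\{x\}$. Then $v_h$ is discrete harmonic near $x$, and (12) gives

$$
\int fG_x'=v_h(x)\to v(x)=\int fG_x^U .
$$

Thus $G_x'\to G_x^U$ weakly in $L^2(D)$. Since $G_x'$ is discrete harmonic in $D$, a second use of (12) makes the convergence locally uniform. A finite cover of $B$ completes the proof of (11). ∎

The next lemma transfers information from $z=-1$ to the real axis near the poles. It allows the poles to cluster and their residues to cancel.

**Lemma 5.** *Let $R(z)=\sum_{l=1}^Nr_l/(\lambda_l-z)$ with $r_l\in\mathbb R$ and $\lambda_l>0$, and let $0<\eta\le1/(2N)$. There is a real interval of length $\eta/(6N)$ on which*

$$
|R|\ge\frac{|R(-1)|}{11N^2\eta}.
$$

*Proof.* The function

$$
R_\eta(z)=R(z)\prod_{l=1}^N\frac{z-\lambda_l}{z-\lambda_l+i\eta}
$$

is holomorphic for $\operatorname{Im}z>-\eta$ and vanishes at infinity. Let $A=\max_{\mathbb R}|R_\eta|$. The maximum principle and the symmetry $R(\bar z)=\overline{R(z)}$ give

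$$
|R(z)|\le A\prod_{l=1}^N\frac{|z-\lambda_l\pm i\eta|}{|z-\lambda_l|}\qquad\text{for }\pm\operatorname{Im}z\ge0. \tag{13}
$$

In particular, $|R|\le eA$ outside the union of the open discs of radius $N\eta$ about the $\lambda_l$. The boundary of this union has length at most $2\pi N^2\eta$ and lies at distance at least $1/2$ from $-1$. Cauchy's formula in its exterior gives $|R(-1)|\le2eN^2\eta A$.

For $-\eta/(2N)\le\operatorname{Im}z\le0$, inequality (13) gives

$$
|R_\eta(z)|\le A\Big(\frac{2N+1}{2N-1}\Big)^N\le3A .
$$

Cauchy's estimate then gives $|R_\eta'|\le6NA/\eta$ on $\mathbb R$. Hence $|R|\ge|R_\eta|\ge A/2$ at real points within distance $\eta/(12N)$ of a maximizer of $|R_\eta|$. Since $4e<11$, the lemma follows. ∎

### 3.4 Proof of Proposition 2

Let $1\le t\le e^{c_1/(3h)}$.

*Step 1: large values in the closed cavity.* Let $(\lambda_l,\phi_l)$ be the real eigenpairs of $a^0$ in $\mathcal V_h$, orthonormal for the weight $W_j$. Then

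$$
g_j(z)=\sum_l\frac{\phi_l(x_0)\phi_l(x_1)}{\lambda_l-z},\qquad \sum_l\frac{\phi_l(x)^2}{\lambda_l}=\sup_{v\in\mathcal V_h}\frac{|v(x)|^2}{a^0(v,\bar v)}\le Ch^{-2}.
$$

Since $W_j\ge ch^3$, we also have $\lambda_l\le Ch^{-5}$. Listing the three spectra together gives $Q(z)=\sum_{l=1}^Nr_l/(\lambda_l-z)$, where

$$
N\asymp h^{-2},\qquad 0<\lambda_l\le Ch^{-5},\qquad \sum_l\frac{|r_l|}{\lambda_l}\le Ch^{-2},\qquad \sum_l|r_l|\le Ch^{-7}. \tag{14}
$$

We discard the poles that are too small for Lemma 3. By comparing lengths, we can choose $z_*\in[h^{10},2h^{10}]$ at distance at least $h^{10}/(4N)\ge ch^{12}$ from every $\lambda_l$. Let $R$ be obtained from $Q$ by setting $r_l=0$ whenever $\lambda_l<z_*$. By (14), the absolute values of the discarded coefficients sum to at most $Ch^8$. Together with Lemma 4, this gives

$$
|R(-1)|\ge ch^7,\qquad |Q(z)-R(z)|\le Ch^{-4}\quad\text{for }z\ge z_* .
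$$

Apply Lemma 5 with $\eta=h^{31}/t$. On the resulting interval $I$ we have $|R|\ge ch^{-20}t$. By the last bound in (14), every point of $I$ is then within $Ch^{13}$ of some $\lambda_l>z_*$. Hence $I\subset[z_*,h^{-6}]$, and $|Q|>8t$ on $I$.

Remove from $I$ the points within $\eta/(24N^2)$ of some $\lambda_l$. This removes at most half of its length. The remaining set $I'\subset[h^{10},h^{-6}]$ has measure at least $ch^{33}/t$, and

$$
|Q(z)|>8t,\qquad \min_l|z-\lambda_l|\ge ch^{35}/t\qquad\text{for }z\in I'. \tag{15}
$$

*Step 2: comparison with the absorbing problem.* Let $z\in I'$, and regard forms as operators on $(\mathcal V_h,\|\cdot\|)$. By (15) and $W_j\ge ch^3$, the operator in (10) has an inverse of norm at most $Ch^{-38}t$. In particular $\|u^0\|\le Ch^{-39}t$.

The form $a_{m+v_{j,z}}$ differs from the form in (10) by

$$
b(u,v)-\int_{\partial\Omega}uv-\int_\Omega(\rho-1)zW_juv .
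$$

This is at most $Ch^{-19}\|u\|_{L^2(\Sigma)}\|v\|$ in modulus. Hence any $u$ as in Lemma 3 satisfies

$$
\|u-\alpha u^0\|\le Ch^{-57}te^{-c_1/h}\|u\|\le\tfrac12\|u\| .
$$

The case $\alpha=0$ shows that (2) is uniquely solvable at $m+v_{j,z}$. The case $\alpha=1$ gives $\|u\|\le2\|u^0\|$, and then

$$
|u(x_1)-g_j(z)|\le Ch^{-97}t^2e^{-c_1/h}\le1 .
$$

Let $\mathcal E$ be the set of parameters at which the first component of $F_h-\tilde F$ exceeds $t$ in modulus. The map $\tilde F$ takes a single value at the three points $m+v_{j,z}$. The second difference of the first component of $F_h$ over these points exceeds $8t-4\ge4t$ in modulus. So at least one of the three points lies in $\mathcal E$. We have shown that

$$
\sum_{j=-1}^1\int_{h^{10}}^{h^{-6}}\mathbf 1_{\mathcal E}(m+v_{j,z})\,dz\ge\frac{ch^{33}}t\qquad\text{for every }m\in\mathcal G. \tag{16}
$$

*Step 3: the probability of the barrier.* For $z\in[h^{10},h^{-6}]$, the shift $v=v_{j,z}$ satisfies $\|v\|_{\rm pr}\le C\log(1/h)$. On $\mathcal G$ we also have $|\langle m,v\rangle_{\rm pr}|\le C\log(1/h)$. The Cameron–Martin formula gives

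$$
\mathbb P(\mathcal E)=\mathbb E\Big[\mathbf 1_{\mathcal E}(m+v)\,e^{-\langle m,v\rangle_{\rm pr}-\|v\|_{\rm pr}^2/2}\Big]\ge e^{-C\log^2h}\,\mathbb E\big[\mathbf 1_{\mathcal G}(m)\mathbf 1_{\mathcal E}(m+v)\big].
$$

Sum over $j$, integrate over $z$, and apply (16). The result is

$$
3h^{-6}\,\mathbb P(\mathcal E)\ge c\,e^{-C\log^2h}h^{33}/t .
$$

Absorbing the constants and the powers of $h$ into the exponential proves the proposition. ∎

### 3.5 Sharpness of the rate

The next proof is a quantitative version of the discrete unique continuation argument in [9].

**Theorem 6.** *Assume (I) and $q=1$. Let the mesh consist of $J\times J$ equal squares, each cut from its lower left to its upper right corner. Then, for every $p>1$ and all small $h$,*

$$
e^{c_p/h}\le\mathbb E|F_h|^p\le e^{C_p/h}.
$$

*Proof.* The lower bound is (8) with $\tilde F=0$.

For the upper bound, consider the row of (2) belonging to a node $(i,j)$ with $j<J$. Its stiffness entry at $(i,j+1)$ is $-1$ or $-1/2$. The mass contribution is also negative, and the boundary contribution is imaginary. So this entry has modulus at least $\frac12+ch^2\min e^{2m}$. Every entry of the row has modulus at most $C(1+h^2\max e^{2m})$. Here the extrema are taken over the triangles at the node. The right side of the row is at most $1$.

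Give the node $(i,j)$ the level $2j-i$. Among this node and its neighbors, $(i,j+1)$ has strictly the highest level. Solving the row for that value shows that $1+|u|$, at any node off the bottom side, is at most

$$
\Theta:=Ce^{Ch\|\nabla m\|_\infty}
$$

times the maximum of $1+|u|$ over nodes of lower level. The levels run from $-J$ to $2J$. Hence $X=1+\|u\|_\infty$ satisfies

$$
X\le\Theta^{3J}\big(1+\|u\|_{L^\infty(\Gamma)}\big).
$$

The imaginary part of (2) with $v=\bar u$ gives $k\|u\|^2_{L^2(\Gamma)}\le X$, and so $\|u\|_{L^\infty(\Gamma)}\le Ch^{-1/2}X^{1/2}$. It follows that

$$
X\le Ch^{-1}\Theta^{6J}\le\exp\big(C/h+C\|\nabla m\|_\infty\big).
$$

By (3) and an inverse inequality, each of the $O(h^{-2})$ elementwise partial derivatives of $m$ is a centered Gaussian of variance at most $C/h$. Thus $\mathbb E\,e^{Cp\|\nabla m\|_\infty}\le Ch^{-2}e^{Cp^2/h}$, which completes the proof. ∎

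## 4 Error analysis for moments below one

### 4.1 Mesh-independent dimension reduction

For $1\le r\le n$, let $P_r$ be the orthogonal projection onto eigenfunctions of $\mathcal A_h$ belonging to its $r$ smallest eigenvalues. The map $F_{h,r}(m)=F_h(P_rm)$ is a ridge surrogate of breadth $r$, and $F_{h,n}=F_h$.

**Theorem 7.** *Assume (I). Uniformly in $h$ and $1\le r\le n$,*

$$
\mathbb P(|F_{h,r}|>t)\le C/t\qquad\text{for all }t>0. \tag{17}
$$

*Moreover, for $0<p<1$ and $0<\alpha<\frac12\min(p,1-p)$,*

$$
\mathbb E|F_h-F_{h,r}|^p\le C_{p,\alpha}\,r^{-\alpha}. \tag{18}
$$

Thus (7) with $\tilde F=0$ is optimal up to the factor $e^{-C\log^2h}$.

*Proof. Step 1: averaging over the mean of the field.* The first eigenfunction of $\mathcal A_h$ is constant. So $P_rm=\xi+m^\circ$, where $\xi\sim\mathcal N(0,1/(\delta^2|\Omega|))$ is independent of $m^\circ$. The law of $z=e^{2\xi}$ is at most a constant times the standard Cauchy law $\mathsf C$. The proof of (4) applies to $P_rm$ and to $m^\circ$. We condition on $m^\circ$, put $W=k^2e^{2m^\circ}$, and write $\Xi$ for any quantity of the form $Ce^{C\|m^\circ\|_\infty}$.

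Let $\phi$ be a rational function that is holomorphic with $\operatorname{Im}\phi\ge0$ in the upper half-plane. Kolmogorov's inequality states that

$$
\mathsf C\big(|\phi-\operatorname{Re}\phi(i)|>t\big)\le2\operatorname{Im}\phi(i)/t. \tag{19}
$$

To see this, put $\phi_0=\phi-\operatorname{Re}\phi(i)$. The function $\operatorname{Re}\frac{\phi_0}{\phi_0+it}$ is harmonic, takes values in $[0,1]$, and is at least $1/2$ where $|\phi_0|\ge t$. Its $\mathsf C$-average equals its value at $i$, which is at most $\operatorname{Im}\phi(i)/t$.

For a linear functional $\ell$ on $\mathcal V_h$ that is real on real functions, let $u_\ell^z\in\mathcal V_h$ solve

$$
\int_\Omega\nabla u_\ell^z\cdot\nabla v-ik\int_\Gamma u_\ell^zv-z\int_\Omega Wu_\ell^zv=\ell(v)\qquad\text{for all }v\in\mathcal V_h .
$$

Write $u_x^z$ when $\ell(v)=v(x)$. Testing with the complex conjugate shows that this problem is uniquely solvable for $\operatorname{Im}z>0$, and that

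$$
\operatorname{Im}\ell(u_\ell^z)=k\int_\Gamma|u_\ell^z|^2+\operatorname{Im}z\int_\Omega W|u_\ell^z|^2\ge0 .
$$

Let $Y(\ell)$ be the value of this quadratic form at $z=i$. The expression $\ell'(u_\ell^z)$ is symmetric in $\ell$ and $\ell'$. Applying (19) to $\ell\pm\ell'$ and polarizing gives

$$
\mathsf C\big(|\ell'(u_\ell^z)|>t\big)\le\frac Ct\Big(|\ell'(u_\ell^i)|+Y(\ell)+Y(\ell')\Big). \tag{20}
$$

*Step 2: bounds at $z=i$.* Let $\mathcal N_x$ be the Neumann Green's function of $1-\Delta$, and let $\mathcal N_x^h\in\mathcal V_h$ be its Galerkin approximation. The method of images gives

$$
|\mathcal N_x(y)|\le C\big(1+\big|\log|x-y|\big|\big)\qquad\text{for }x,y\in\bar\Omega .
$$

By duality, (3) with $\gamma=\delta=1$ gives $\|\mathcal N_x-\mathcal N_x^h\|\le Ch$. On a triangle $K$ containing $y$, an inverse inequality then gives

$$
|\mathcal N_x^h(y)|\le C+Ch^{-1}\|\mathcal N_x\|_{L^2(K)}\le C\big(1+\big|\log|x-y|\big|\big).
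$$

In particular, $\mathcal N_x^h$ is bounded in $L^2(\Omega)$ and in $L^2(\Gamma)$, uniformly in $x\in\bar\Omega$.

The form at $z=i$ equals $\int(\nabla u\cdot\nabla v+uv)-\beta(u,v)$, where

$$
\beta(u,v)=\int_\Omega(1+iW)uv+ik\int_\Gamma uv .
$$

Its modulus at $(u,\bar u)$ is at least $\|u\|_{H^1}^2/\Xi$. The difference $u_x^i-\mathcal N_x^h$ solves this problem with right side $\beta(\mathcal N_x^h,\cdot)$, so its $H^1$ norm is at most $\Xi$. Moreover, $u_x^i(y)=\mathcal N_y^h(x)+\beta(u_x^i,\mathcal N_y^h)$. Therefore

$$
\sup_{x\in\bar\Omega}\Big(\|u_x^i\|+\|u_x^i\|_{L^2(\Gamma)}\Big)\le\Xi,\qquad |u_{x_0}^i(x_j)|\le\Xi\quad(1\le j\le d). \tag{21}
$$

Apply (20) to the evaluations at $x_0$ and $x_j$, and average over $m^\circ$. This proves (17).

*Step 3: the $L^2$ norm of the wave field.* Let $\ell'(v)=\int fv$, where $f$ is an auxiliary standard Gaussian vector in the real part of $(\mathcal V_h,\|\cdot\|)$. By symmetry, $u_{\ell'}^i(y)=\int fu_y^i$. Hence $\mathbb E_f|u_{\ell'}^i(y)|^2=\|u_y^i\|^2$, and (21) gives

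$$
\mathbb E_f\big(|\ell'(u_x^i)|+Y(\ell')\big)\le\Xi .
$$

For every fixed $u\in\mathcal V_h$ we have $\mathbb P_f(|\int fu|\ge\|u\|/2)\ge c$. Averaging (20) over $f$ therefore gives $\mathsf C(\|u_x^z\|>t)\le\Xi/t$.

Write $u_x(m)$ for the solution of (2) with source $x$. Averaging over $m^\circ$, we obtain

$$
\mathbb E\|u_x(P_rm)\|^s\le C_s\qquad\text{for }0<s<1. \tag{22}
$$

*Step 4: truncation.* Let $r<n$ and $g=(I-P_r)f$, where $f\in\mathcal M_h$ and $\|f\|\le1$. The eigenvalues of $\mathcal A_h$ dominate those of $\mathcal A$, so $\|T_hg\|\le C/r$. Since $h^2\le C/r$, (3) gives $\|Tg\|\le C/r$. Agmon's inequality $\|v\|_\infty^2\le C\|v\|\|v\|_{H^2}$ and (3) then give $\|T_hg\|_\infty\le Cr^{-1/2}$.

The field $m-P_rm$ thus has pointwise variance at most $C/r$, and its increments have variance at most $C|x-y|$. Dudley's bound and Gaussian concentration give

$$
\mathbb E\|m-P_rm\|_\infty^s\le C_s\big(r^{-1}\log2r\big)^{s/2}\qquad\text{for all }s>0. \tag{23}
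$$

By symmetry of (2), the $j$th component of $F_h-F_{h,r}$ equals

$$
k^2\int_\Omega\big(e^{2m}-e^{2P_rm}\big)\,u_{x_0}(m)\,u_{x_j}(P_rm).
$$

For $p<1/2$, apply Hölder's inequality with (4), (23), and (22) for some $s\in(2p,1)$. This gives

$$
\mathbb E|F_h-F_{h,r}|^p\le C_p\big(r^{-1}\log2r\big)^{p/2}.
$$

For $1/2\le p<1$, choose $p_0<1/2$ and $p<p_1<1$. The moment of order $p_1$ is bounded by (17). By Hölder's inequality, the moment of order $p$ is at most a constant times the moment of order $p_0$ raised to the power $(p_1-p)/(p_1-p_0)$. Taking $p_0$ close to $1/2$ and $p_1$ close to $1$ proves (18). ∎

### 4.2 Expected information gain and its estimators

**Theorem 8.** *Fix $M>0$.*

*(a) Let $F$ and $\tilde F$ be any maps with $\mathbb E|F|^{1/2}\le M$ and $\mathbb E|\tilde F|^{1/2}\le M$. Put $\tau=\mathbb E\min(1,|F-\tilde F|)$. Then, for every design $S$,*

$$
\Psi_S(F)\le C,\qquad |\Psi_S(F)-\Psi_S(\tilde F)|\le C\tau\log(e/\tau),
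$$

*where $C$ depends only on $M$, $d$ and the noise.*

*(b) Assume (I). For every $\alpha<1/4$, uniformly in $h$ and $1\le r\le n$,*

$$
\max_S\Psi_S(F_h)\le C,\qquad \max_S|\Psi_S(F_h)-\Psi_S(F_{h,r})|\le C_\alpha r^{-\alpha}.
$$

*(c) Assume (I). There is $c>0$ such that, for small $h$,*

$$
\mathbb E\hat\Psi_S(G)\ge e^{c/h}
$$

*for every design $S$, every inner model with $\mathbb E|G|^{1/2}\le M$, every $n_{\rm out}$, and every $n_{\rm in}\le e^{c/h}$.*

By (17), part (c) applies to the exact model $G=F_h$ and to every $G=F_{h,r}$. Part (a) rests on the known continuity of differential entropy in total variation under density and moment bounds [17]. We include the short argument.

*Proof.* (a) After a linear change of variables, the noise is standard on $\mathbb R^D$ with $D\le2d$. The data densities $\pi$ and $\tilde\pi$ are then bounded by $1$, and their moments of order $1/2$ are at most some $M'$.

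Suppose that a density $\nu$ satisfies $\nu\le1/\theta$ and $\int|y|^{1/2}\nu\le M'/\theta$, where $0<\theta\le1$. Then

$$
\log\theta\le H(\nu)\le M'+\log(C\theta^{-2D}). \tag{24}
$$

The upper bound follows by comparison with the density proportional to $e^{-\theta|y|^{1/2}}$. Taking $\theta=1$ bounds $\Psi_S(F)$.

Now let $\theta$ be the total variation distance between $\pi$ and $\tilde\pi$. Then $\theta\le C\tau$, and $\theta<1$ because both densities are positive. We may assume $\theta>0$. Write

$$
\pi=(1-\theta)\nu_0+\theta\nu_1,\qquad \tilde\pi=(1-\theta)\nu_0+\theta\nu_2,
$$

where $(1-\theta)\nu_0=\min(\pi,\tilde\pi)$. The entropy of each mixture exceeds the weighted mean of its component entropies by an amount between $0$ and $\theta\log(e/\theta)$. Both $\nu_1$ and $\nu_2$ satisfy (24). Subtracting gives $|H(\pi)-H(\tilde\pi)|\le C\theta\log(e/\theta)$, which proves (a).

(b) Apply (a), using (17), the inequality $\tau\le\mathbb E|F_h-F_{h,r}|^{1/2}$, and (18).

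(c) Relabel the sensors so that $x_1$ belongs to the design. Each summand in (6) is at least

$$
c\min_j\big|F_{h,S}(m_i)+\boldsymbol\varepsilon_i-G_S(m_{ij})\big|^2-C|\boldsymbol\varepsilon_i|^2 .
$$

Take $t=e^{c_1/(3h)}$ and $n_{\rm in}\le t^{1/4}$. By Proposition 2 with $\tilde F=0$, the first component of $F_h(m_i)$ exceeds $t$ in modulus with probability at least $e^{-C\log^2h}/t$.

Independently of this event, $|\boldsymbol\varepsilon_i|\le t/4$ and $\max_j|G(m_{ij})|\le t/4$ hold with probability at least

$$
1-C/t-2Mn_{\rm in}t^{-1/2}\ge\tfrac12 .
$$

Hence $\mathbb E\hat\Psi_S(G)\ge c\,t\,e^{-C\log^2h}-C$, which proves (c). ∎

## 5 Conclusions

We have shown that the intrinsic dimension of the discrete lognormal Helmholtz map depends on the moment in which error is measured. Above the exponent one, a fixed fraction of all parameter directions is needed merely to avoid an exponentially large error. Hypothesis (1) therefore cannot hold uniformly in the mesh, and the AS and POD operators diverge. Below the exponent one, and for the EIG itself, a mesh-independent breadth suffices under impedance conditions. Theorem 8(a) gives a replacement for (1): a truncated error together with a fractional moment bound controls the EIG of the surrogate.

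The lower bound also applies outside OED. In case (I), a solve on the mesh of size $2h$, driven by a linear restriction of $m$, is a ridge surrogate of breadth about $n/4$ for uniformly refined meshes. Adding a constant preserves this form. By Theorem 1, the level differences of multilevel Monte Carlo therefore have variance at least $e^{c/h}$.

These results do not contradict the fixed-mesh theorem or the experiments of [1]. They are asymptotic and assume exact integration in (2). We have not estimated $h_0$, and we make no claim about the $128\times128$ mesh used there or about moments of the undiscretized problem. By (17), a test set of $N$ samples rarely contains values much larger than $CN$, so ordinary validation would not reveal the divergence.

We leave open the endpoint $p=1$ and the extension of Theorems 6 and 7 to a PML, whose form lacks the sign used in their proofs. The surrogate in Theorem 7 uses the eigenbasis of the prior, and we have not bounded the cost of learning it. A derivative-informed basis with a fractional moment guarantee would be a natural next step.
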